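\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mat{A}}
\newcommand{\hA}{\hat{\mat{A}}}
\newcommand{\K}{\mat{K}}
\newcommand{\hK}{\hat{\mat{K}}}
\newcommand{\G}{\mat{G}}
\newcommand{\X}{\mat{X}}
\newcommand{\hX}{\hat{\mat{X}}}
\newcommand{\hY}{\hat{\mat{Y}}}
\newcommand{\bL}{\mat{L}}
\newcommand{\bH}{\mat{H}}
\newcommand{\bR}{\mat{R}}
\newcommand{\bB}{\mat{B}}
\newcommand{\id}{\mat{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hw}{\hat{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\disc}{\mathbb{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
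\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\re}{Re}

\title{Attaining the Optimal Operator Shift\\ from a Single Noisy Elliptic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Etter and Ying proved that the inverse of a noisy positive definite matrix is improved by
an operator shift. Their guarantee holds for an oracle, since the size of the shift depends
on the unknown true matrix. We prove that the oracle can be replaced by a single noisy sample
when the matrix has unknown weights of bounded contrast, observed with independent bounded
multiplicative noise of known law. In the energy norm, our shift loses to the oracle at most a
constant times the largest energy stored in one element, and this is optimal. In general
operator inner product norms, it loses at most a power of the largest influence of one weight.
For sparsification with probability $p$, the best such power is of order $1/\log(1/p)$ as
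$p\to0$. On grid Laplacians and damped Laplacians of bounded-degree graphs, both shifts recover
all but a polynomially small fraction of the optimal error reduction. In contrast, the bootstrap
shift is inconsistent and can be worse than not shifting.
\end{abstract}

\noindent\textbf{Key words.} Operator shifting, Random Matrices, Oracle Inequalities,
Minimax Rates, Elliptic Systems.

\noindent\textbf{AMS subject classifications.} 65F99, 62C20, 62J07, 60B20.

\section{Introduction}

Consider a linear system
\begin{equation}
\A\mat{x}=\mat{b},
\end{equation}
where $\A\in\mathbb{R}^{n\times n}$ is symmetric positive definite and is seen only through one
noisy sample $\hA$. Suppose that $\mat{b}$ has second moment matrix $\bR$ and that solutions
are compared in the norm of a matrix $\bB$. The error of an estimate $\hX$ of $\A^{-1}$ is then
\begin{equation}
\Err(\hX)\equiv\E\|\hX-\A^{-1}\|_{\bB,\bR}^2,\qquad
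\|\X\|_{\bB,\bR}\equiv\|\bB^{1/2}\X\bR^{1/2}\|_F .
\end{equation}
The choice $\bB=\bR=\id$ gives the Frobenius norm, and $\bB=\A$ gives the energy norm.

Etter and Ying \cite{EY} replace $\hA^{-1}$ by a shifted operator $\hA^{-1}-\beta\hK$. Their
main results \cite[Theorems 5.1 and 6.1]{EY} bound from below the error reduction $\Gamma$
obtained with the best constant $\beta^*$. For $\hK=\hA^{-1}$, in the Frobenius or energy
norm, the bound reads
\begin{equation}\label{eq:EY}
\frac{\Gamma}{\Err(\hA^{-1})}\ge\frac{\Err(\hA^{-1})}{\E\|\hA^{-1}\|_{\bB,\bR}^2},\qquad
\Gamma\equiv\Err(\hA^{-1})-\Err(\hA^{-1}-\beta^*\hK).
\end{equation}
However, $\beta^*$ is a function of $\A$. The algorithms in \cite{EY} use a bootstrap
estimate in its place, and \eqref{eq:EY} says nothing about them.

In this paper we construct shift factors $\hat\beta$, computed from the one available sample,
that achieve the full reduction $\Gamma$ up to an explicit remainder. We work in the model
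behind the experiments of \cite{EY}, in which
\begin{equation}
\A=\A_0+\sum_{e=1}^m w_e\A_e,\qquad \hA=\A_0+\sum_{e=1}^m z_ew_e\A_e,
\end{equation}
and the $z_e$ are independent. Each unknown weight $w_e$ is observed once, the noise is not
small, and the weights may vary arbitrarily within a fixed range. In general, therefore, $\A$
itself cannot be estimated consistently. Our results are the following.
\begin{enumerate}
\item \textbf{Operator inner product norms}: For known $\bB,\bR$ and any shift
$\hK=\mat{C}\hA^{-1}\mat{D}$, the remainder is controlled by a power of the largest influence
of one weight (Theorem \ref{thm:general}). The compatibility conditions that \cite{EY} places on
$\mat{C},\mat{D}$ are not needed.
\item \textbf{Energy norm}: The remainder is at most a constant times the expected largest
energy in a single element, even for a single right-hand side (Theorem \ref{thm:energy}).
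\item \textbf{Optimality}: The energy norm bound is sharp up to a constant. In the Frobenius
norm a small exponent is unavoidable, and ours has the right order of dependence on the size
of the noise (Proposition \ref{prop:lowenergy} and Theorem \ref{thm:lowfrob}).
\item \textbf{Laplacian systems}: On large grids and bounded-degree graphs, the reduction is at
least $(1-O(n^{-\tau}))\Gamma$ for some $\tau>0$, for every choice of weights. It exceeds
the lower bound \eqref{eq:EY} for the oracle by a constant (Theorem \ref{thm:laplace}).
\end{enumerate}
Our hypotheses are narrower than those of \eqref{eq:EY}, which allows essentially any unbiased
noise. Some knowledge of the noise is needed to remove the oracle: without it, any sample might
be noiseless, and then the only optimal shift is zero.

Section \ref{sec:assume} fixes the model, and Section \ref{sec:warm} shows why the bootstrap
does not suffice. Sections \ref{sec:general} and \ref{sec:energy} contain the two upper bounds,
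Section \ref{sec:lower} the lower bounds, and Section \ref{sec:laplace} the application to
Laplacians. Three auxiliary lemmas are proved in the appendix.

\section{Related Work}

The closest work is \cite{EY}, which was motivated by the James--Stein estimator \cite{JS}. Its
sequel \cite{EY2} proves that $\beta^*\ge0$ for nonsymmetric matrices under symmetry and isotropy
assumptions. It again estimates $\beta^*$ by the bootstrap, and gives an adversarial example,
with $\beta^*<0$, in which this fails. Our example in Section \ref{sec:warm} is positive definite
and has $\beta^*>0$. Operator shifting has also been studied for policy evaluation \cite{TYZ}.
We know of no earlier proof that a data-driven shift matches the oracle for noisy elliptic systems.

Data-driven shrinkage of an inverse is better understood for sample covariance matrices
\cite{WPC,SD}, and iterated bootstraps reduce the bias of sketched ridge regression \cite{LS}.
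There the matrix is an average of identically distributed terms. Here each term has its own
unknown parameter. That feature is shared with small-data, large-scale optimization, where Gupta,
Huang and Rusmevichientong \cite{GHR} estimate the out-of-sample value of a linear objective.

Our proofs draw on several known ideas. Tuning by an unbiased risk estimate is due to Stein
\cite{Stein}, and inequality \eqref{eq:second} is a product-space counterpart of the second-order
Stein formula of Bellec and Zhang \cite{BZ}. Mellin inversion is standard for multiplicative
errors; see, for example, \cite{JSi}. Estimating a functional through a polynomial approximation
follows \cite{LNS}, and Stefanski \cite{Stef} used complex noise to cancel Gaussian noise. The
radius $3$ in \eqref{eq:zeta} arises as in Bohr's inequality for power series. Lemma
\ref{lem:sens} adapts an argument of Nisan and Szegedy \cite{NS}, and Lemma \ref{lem:dipole}
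uses Widman's hole filling \cite{Widman}. The proof of Theorem \ref{thm:lowfrob} follows the
two-prior strategy that Klusowski and Wu \cite{KW} apply to subsampled graphs.

\section{Basic Assumptions and Notation}\label{sec:assume}

Write $\A(u)\equiv\A_0+\sum_{e=1}^m u_e\A_e$, $\G(u)\equiv\A(u)^{-1}$ and $\bL\equiv\A(\one)$.
Products of vectors are taken entrywise, and $u^{e\to t}$ is $u$ with its $e$-th entry replaced
by $t$. We assume the following.
\begin{enumerate}
\item \emph{Known elements}: The real symmetric matrices $\A_0,\dots,\A_m\succeq0$ are known, and
$\bL\succ0$. Their ranks and sparsity patterns are arbitrary.
\item \emph{Bounded contrast}: $\A=\A(w)$ for an unknown $w\in[1,\kappa]^m$, where $\kappa\ge2$
is known. (Known reference weights can be absorbed into the $\A_e$.)
\item \emph{Multiplicative noise}: We observe $\hw=wz$ and set $\hA=\A(\hw)$. The $z_e\ge0$ are
i.i.d.\ with a known law of mean $1$ and variance $\sigma^2$. Its support has a largest point
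$z_+$ and a smallest positive point $z_0$. Its smallest point is denoted by $z_-\in\{0,z_0\}$.
\item \emph{Ellipticity}: $\A(z_-\one)\succeq\lambda\bL$ for some $\lambda\in(0,1]$. If $z_->0$,
this holds with $\lambda=z_-$.
\end{enumerate}
The third assumption covers every noise law in the experiments of \cite{EY} except the gamma law.
Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\kappa$, $\lambda$ and the
noise law, unless we say otherwise. In particular, they do not depend on $n$, $m$ or $w$.

We drop the subscripts $\bB,\bR$ when they are clear. The inner product
$\langle\X,\mat{Y}\rangle\equiv\tr(\bR\X^T\bB\mat{Y})$ is extended bilinearly to complex matrices,
and still satisfies $|\langle\X,\mat{Y}\rangle|\le\|\X\|\|\mat{Y}\|$.

We compare a shift factor $\hat\beta=\hat\beta(\hw)$ with an oracle stronger than $\beta^*$, namely
the best factor for the realized sample,
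\begin{equation}\label{eq:circ}
\beta^\circ\equiv\frac{\langle\hK,\hA^{-1}-\A^{-1}\rangle}{\|\hK\|^2}.
\end{equation}
The \emph{regret} of $\hat\beta$ is
\begin{equation}\label{eq:reg}
\Reg(\hat\beta)\equiv\Err(\hA^{-1}-\hat\beta\hK)-\Err(\hA^{-1}-\beta^\circ\hK)
=\E\big[\|\hK\|^2(\hat\beta-\beta^\circ)^2\big].
\end{equation}
Since $\beta^\circ$ does at least as well as $\beta^*$,
\begin{equation}\label{eq:transfer}
\Err(\hA^{-1})-\Err(\hA^{-1}-\hat\beta\hK)\ge\Gamma-\Reg(\hat\beta).
\end{equation}
Thus a bound on the regret transfers every lower bound for $\Gamma$, including those of \cite{EY},
to an estimator that uses only the data.

We also need complex weights. Put $c\equiv(\kappa+1)/2$ and
\[
\cU\equiv[z_-,\kappa z_+]^m,\quad
\disc\equiv\{\xi\in\mathbb{C}:|\xi-c|\le\kappa/2\},\quad
\cV\equiv\{t\in\mathbb{C}:\re t\ge z_-/2,\ |t|\le2\kappa z_+\}.
\]
Then $w,\hw\in\cU\subset\cV^m$, the interval $[1,\kappa]$ lies in the interior of $\disc$, and
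$t\disc\subset\cV$ for $t\in[z_-,z_+]$. For $u\in\cV^m$, the Hermitian part of $\A(u)$ is
$\A(\re u)\succeq\lambda\bL/2$. Hence $\G$ is holomorphic near $\cV^m$, and
\begin{equation}\label{eq:accretive}
\|\bL^{1/2}\G(u)\bL^{1/2}\|_2\le2/\lambda\qquad(u\in\cV^m).
\end{equation}
For real $u\in\cU$ we have $\lambda\bL\preceq\A(u)\preceq\kappa z_+\bL$.

\section{Warm-up: The Bootstrap on a Diagonal System}\label{sec:warm}

Write $\beta^*(w)$ for the optimal constant shift factor when the true weights are $w$. The
bootstrap of \cite[Section 8]{EY}, run without Monte Carlo error, returns $\beta^*(\hw)$. Consider
the \emph{diagonal system}
\begin{equation}\label{eq:diag}
m=n,\qquad \A(u)=\gamma\id+\operatorname{diag}(u),\qquad \bR=\id,\qquad \hK=\hA^{-1}.
\end{equation}

\begin{proposition}\label{prop:boot}
Let $\sigma>0$ and $w=\one$ in \eqref{eq:diag}. In both the Frobenius norm and the energy norm,
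\[
\lim_{\gamma\to\infty}\lim_{n\to\infty}
\frac{\Err(\hA^{-1})-\Err\big((1-\beta^*(\hw))\hA^{-1}\big)}{\Gamma}=1-\sigma^4 .
\]
\end{proposition}

\begin{proof}
Let $j=2$ for the Frobenius norm and $j=1$ for the energy norm. With $x=t(z_1-1)/(\gamma+t)$, set
\[
a(t)=(\gamma+t)^{-j}\,\E[(1+x)^{-2}-(1+x)^{-1}],\qquad b(t)=(\gamma+t)^{-j}\,\E(1+x)^{-2}.
\]
Then $\beta^*(u)=\sum_ea(u_e)/\sum_eb(u_e)$. By the law of large numbers,
$\beta^*(\hw)\to\varrho\beta^*(\one)$, where $\varrho=b(1)\E a(z_1)/(a(1)\E b(z_1))$. A constant
factor $\beta$ reduces the error by $(2\beta\beta^*-\beta^2)\E\|\hK\|^2$. For fixed $\gamma$, both
$\beta^*(\hw)$ and the loss divided by $n$ are bounded, so the inner limit is $2\varrho-\varrho^2$.
Finally, $(1+x)^{-2}-(1+x)^{-1}=-x+2x^2+O(x^3)$. Hence $\gamma^{j+2}a(t)\to2\sigma^2t^2$ and
$\gamma^jb(t)\to1$, uniformly for $t\in[0,z_+]$, and $\varrho\to\E z_1^2=1+\sigma^2$.
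\end{proof}

\subsection{Discussion}

For sparsification noise $z_e\sim p^{-1}\mathrm{Ber}(p)$ we have $\sigma^2=1/p-1$, so the bootstrap
can increase the error whenever $p<1/2$. The cause is that it estimates $w_e^2$ by $\hw_e^2$, where
$\hw_e^2/\E z_e^2$ would be unbiased. In a general system we must correct all mixed powers of the
weights at once, with a variance that does not grow with their number.

\section{Single-Sample Shifting in Operator Inner Product Norms}\label{sec:general}

Fix known matrices $\bB,\bR\succeq0$ and $\mat{C},\mat{D}\in\mathbb{R}^{n\times n}$. Let
$\K(u)\equiv\mat{C}\G(u)\mat{D}$ and $\hK=\K(\hw)$, and assume that $\|\K(u)\|>0$ on $\cU$. The
scales of $\G$ and $\K$ are
\[
S\equiv\max_{\|\mat{W}\|_2\le1}\|\bL^{-1/2}\mat{W}\bL^{-1/2}\|,\qquad
S_K\equiv\max_{\|\mat{W}\|_2\le1}\|\mat{C}\bL^{-1/2}\mat{W}\bL^{-1/2}\mat{D}\|,
\]
where $\mat{W}$ is complex. Put $\chi\equiv S_K^2/\min_{\cU}\|\K(u)\|^2$. In the Frobenius norm with
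$\hK=\hA^{-1}$, H\"older's inequality gives $S=S_K=\|\bL^{-1}\|_F$, and so $\chi\le(\kappa z_+)^2$.

We say that the weights have \emph{influence at most} $\iota\in(0,1]$ if
\begin{equation}\label{eq:influence}
\|\partial_e\G(u)\|\le\iota S,\qquad\|\partial_e\K(u)\|\le\iota S_K\qquad(u\in\cU,\ 1\le e\le m).
\end{equation}
Here $\partial_e\G=-\G\A_e\G$. This condition does not involve the unknown $w$.

The only unknown quantity in \eqref{eq:circ} is $T\equiv\langle\hK,\A^{-1}\rangle$. Its mean is
$F(w)$, where
\begin{equation}
F(v)\equiv\E\langle\K(vz),\G(v)\rangle
\end{equation}
is a known function, holomorphic near $\disc^m$ and real at real points. Let $P$ be its Taylor
polynomial at $c\one$ of total degree
\begin{equation}\label{eq:degree}
d\equiv\Big\lfloor\frac{\log(1/\iota)}{8\log(32z_+)}\Big\rfloor .
\end{equation}
Expand $P$ in monomials $\prod_ev_e^{j_e}$, divide the coefficient of each by
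$\prod_e\E z_e^{j_e}$, and call the resulting real polynomial $\Psi$. By independence,
$\E\Psi(\hw)=P(w)$. Our shift factor is
\begin{equation}\label{eq:betageneral}
\hat\beta\equiv\frac{\langle\hK,\hA^{-1}\rangle-\Psi(\hw)}{\|\hK\|^2}.
\end{equation}

Bounding $\Psi$ one monomial at a time would introduce powers of $m$. Instead we represent it as
an average of $P$. Since $\E z_1^j\ge1$, the function
\begin{equation}\label{eq:zeta}
\frac1{2\pi}\Big(1+2\sum_{j\ge1}\frac{\cos j\varphi}{3^j\,\E z_1^j}\Big)
\end{equation}
is a probability density on $[0,2\pi]$. Draw $\varphi_1,\dots,\varphi_m$ independently from it and
set $\zeta_e=3\exp(\mathrm{i}\varphi_e)$. Then $\E\zeta_e^j=1/\E z_e^j$ for all $j\ge0$, so
\begin{equation}\label{eq:anti}
\Psi(u)=\E_\zeta P(u\zeta).
\end{equation}
We also use the following fact, proved in the appendix.

\begin{lemma}\label{lem:sens}
If $\Psi$ is a real polynomial of total degree at most $d$ and $u,u'\in\cU$, then
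\[
\sum_{e}|\Psi(u^{e\to u_e'})-\Psi(u)|\le4d^2\max_{\cU}|\Psi| .
\]
\end{lemma}

\begin{theorem}\label{thm:general}
Suppose that the assumptions of Section \ref{sec:assume} hold and that the weights have influence at
most $\iota$. For every $w\in[1,\kappa]^m$, the shift factor \eqref{eq:betageneral} satisfies
\[
\Reg(\hat\beta)\lesssim\chi S^2\iota^\theta,\qquad\theta\equiv\frac1{4\kappa\log(32z_+)} .
\]
In particular, it reduces the error by at least $\Gamma-O(\chi S^2\iota^\theta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:reg}, $\Reg(\hat\beta)\le\chi S_K^{-2}\,\E(\Psi(\hw)-T)^2$. Rescaling $\mat{C}$ changes
none of the quantities in the statement, so we may assume $SS_K=1$. It then suffices to bound each
of $\var T$, $(F(w)-P(w))^2$ and $\var\Psi(\hw)$ by $O(\iota^\theta)$.

For the variances we use the Efron--Stein inequality \cite{ES} in the following form. If the
differences $\delta_e=g(u^{e\to u'_e})-g(u)$ of a real function $g$ satisfy $\max_e|\delta_e|\le a$
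and $\sum_e|\delta_e|\le b$ for all $u,u'\in\cU$, then
\begin{equation}\label{eq:ES}
\var g(\hw)\le ab/2 .
\end{equation}

\emph{Step 1: the variance of $T$.} Take $g(u)=\langle\K(u),\A^{-1}\rangle$. Since
$\|\A^{-1}\|\le S$, condition \eqref{eq:influence} gives $|\delta_e|\lesssim\iota$. With
$t_e=u_e'-u_e$, two applications of the resolvent identity give
\[
\G(u^{e\to u_e'})-\G(u)=-\G(u)\mat{N}_e\G(u),\qquad
\mat{N}_e=t_e\A_e-t_e^2\A_e\G(u^{e\to u_e'})\A_e .
\]
As $\A_e\preceq\bL$, we have $0\preceq\A_e\G(u^{e\to u_e'})\A_e\preceq\lambda^{-1}\A_e$. Thus
$-c_1\A_e\preceq\mat{N}_e\preceq c_1\A_e$ with $c_1\lesssim1$. For any choice of signs,
$\sum_e\pm\mat{N}_e$ therefore lies between $-c_1\bL$ and $c_1\bL$. Choosing the signs of the
$\delta_e$ and using \eqref{eq:accretive} gives $\sum_e|\delta_e|\lesssim S_KS=1$. Hence
$\var T\lesssim\iota$.

\emph{Step 2: the bias.} If a holomorphic function is bounded by $a$ on the polydisc of radius $r$
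about $c\one$, then Cauchy's estimate on complex lines bounds its homogeneous Taylor term of degree
$j$, at any $v\in\mathbb{C}^m$, by
\begin{equation}\label{eq:cauchy}
a\,(\|v-c\one\|_\infty/r)^j .
\end{equation}
By \eqref{eq:accretive}, $|F|\lesssim1$ on $\disc^m$. Since $\|w-c\one\|_\infty\le(\kappa-1)/2$,
we obtain
\[
(F(w)-P(w))^2\lesssim(1-1/\kappa)^{2(d+1)}\le\exp(-2(d+1)/\kappa)\le\iota^\theta .
\]

\emph{Step 3: influences at complex weights.} We have
\[
\partial_eF(v)=\E\big[z_e\langle(\partial_e\K)(vz),\G(v)\rangle
+\langle\K(vz),\partial_e\G(v)\rangle\big].
\]
This is $O(1)$ on $\disc^m$ by \eqref{eq:accretive}, and $O(\iota)$ on $[1,\kappa]^m$ by
\eqref{eq:influence}. Let $x,y\in\mathbb{R}^m$ satisfy
$\|x\|_\infty,\|y\|_\infty\le\kappa/16\le(\kappa-1)/8$. The function
$s\mapsto\partial_eF(c\one+x+sy)$ is then $O(1)$ for $|s|\le3$ and $O(\iota)$ on $[-3,3]$. In the
upper half of this disc, the diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at
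$s=\mathrm{i}$. The two-constants theorem yields
\begin{equation}\label{eq:complexinf}
|\partial_eF(v)|\lesssim\iota^{1/2}\qquad(v\in\mathbb{C}^m,\ \|v-c\one\|_\infty\le\kappa/16).
\end{equation}

\emph{Step 4: the variance of $\Psi(\hw)$.} For $u\in\cU$ we have
$\|u\zeta-c\one\|_\infty\le4\kappa z_+$. Moreover, $\partial_eP$ is the Taylor polynomial of
$\partial_eF$ of degree $d-1$. So \eqref{eq:anti}, \eqref{eq:cauchy} and \eqref{eq:complexinf} give
\[
|\Psi|\lesssim(8z_+)^d,\qquad|\partial_e\Psi|\lesssim\iota^{1/2}(64z_+)^d\qquad\text{on }\cU .
\]
By Lemma \ref{lem:sens}, \eqref{eq:ES} and \eqref{eq:degree},
\[
\var\Psi(\hw)\lesssim\iota^{1/2}d^2(512z_+^2)^d\lesssim\iota^{1/2}(32z_+)^{2d}\le\iota^{1/4}.
\]
Since $\theta<1/4$, the proof is complete.
\end{proof}

\section{Single-Sample Shifting in the Energy Norm}\label{sec:energy}

In the energy norm, the part of the loss that depends on $\beta$ is affine in $w$. We can therefore
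undo the noise one weight at a time, with no truncation. The tool is a version of Cauchy's formula in
which the evaluation point is seen only through noise. The kernel is constructed in the appendix.

\begin{lemma}\label{lem:kernel}
There is a bounded measurable function
$k:(\{0\}\cup[z_0,\kappa z_+])\times\partial\disc\to\mathbb{C}$, depending only on $\kappa$ and the
noise law, such that for every $g$ holomorphic near $\disc$,
\[
\E\oint_{\partial\disc}k(tz_1,\xi)\,g(\xi)\,d\xi=g(t)\qquad(1\le t\le\kappa).
\]
\end{lemma}

For a complex matrix $\X$, put $|\X|_e\equiv\|\A_e^{1/2}\X\|_F$ and $|\X|\equiv\|\bL^{1/2}\X\|_F$.
We call $|\X|_e^2$ the energy in element $e$. Sums and maxima over elements run over $1,\dots,m$, and
$\sum_e|\X|_e^2\le|\X|^2$. By \eqref{eq:accretive} and $\A_e\preceq\bL$,
\begin{equation}\label{eq:local1}
|\G(u)\A_e\X|\lesssim|\X|_e\qquad(u\in\cV^m).
\end{equation}
If $u,u'\in\cV^m$ differ only in entry $e$, then $\G(u')-\G(u)=(u_e-u_e')\G(u')\A_e\G(u)$. Hence, for
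every matrix $\bH$,
\begin{equation}\label{eq:local2}
|\G(u')\bH-\G(u)\bH|\lesssim|\G(u)\bH|_e,\qquad|\G(u')\bH|_e\lesssim|\G(u)\bH|_e .
\end{equation}

Now fix a real matrix $\bH$, and let $\phi_e(u)\equiv\tr(\bH^T\G(u)\A_e\G(u)\bH)$. The true energy of
the noisy solution $\hA^{-1}\bH$ is
\[
Q(\bH)\equiv\tr(\bH^T\hA^{-1}\A\hA^{-1}\bH)=\phi_0(\hw)+\sum_ew_e\phi_e(\hw).
\]
With $\E'$ denoting expectation over a fresh copy $z'$ of $z_1$, we estimate it by
\begin{equation}\label{eq:Qhat}
\hat Q(\bH)\equiv\phi_0(\hw)+\sum_e\re\oint_{\partial\disc}
k(\hw_e,\xi)\,\xi\,\E'\phi_e(\hw^{e\to\xi z'})\,d\xi .
\end{equation}
When $\A_e=\mat{a}_e\mat{a}_e^T$, the Sherman--Morrison formula gives
$\phi_e(\hw^{e\to t})=\phi_e(\hw)(1+(t-\hw_e)\mat{a}_e^T\hA^{-1}\mat{a}_e)^{-2}$. For a graph,
\eqref{eq:Qhat} thus needs only the edge energies and effective resistances of the observed system.

\begin{proposition}\label{prop:Q}
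The estimate $\hat Q(\bH)$ satisfies $\E[\hat Q(\bH)-Q(\bH)]=0$ and
\[
\E(\hat Q(\bH)-Q(\bH))^2\lesssim|\bL^{-1}\bH|^2\;\E\max_e|\hA^{-1}\bH|_e^2 .
\]
\end{proposition}

\begin{proof}
Put $\hX=\hA^{-1}\bH$ and $\mu=\max_e|\hX|_e$. Write $\hat Q-Q=\sum_e\Delta_e$, where $\Delta_e$ is
the $e$-th summand of \eqref{eq:Qhat} minus $w_e\phi_e(\hw)$. Let $\E_e$ integrate out $z_e$. The
function $g(\xi)=\xi\,\E'\phi_e(\hw^{e\to\xi z'})$ is holomorphic near $\disc$, does not depend on
$z_e$, and has $g(w_e)=w_e\E_e\phi_e(\hw)$. So Lemma \ref{lem:kernel} gives $\E_e\Delta_e=0$.

The operators $D_e=1-\E_e$ are commuting orthogonal projections in $L^2$, and
$D_e\Delta_e=\Delta_e$. Hence $\E[\Delta_e\Delta_f]=\E[(D_f\Delta_e)(D_e\Delta_f)]$, and by
Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\E\Big(\sum_e\Delta_e\Big)^2\le\sum_{e,f}\E(D_f\Delta_e)^2
\le\sum_e\E\Delta_e^2+\sum_{e\ne f}\E(\Delta_e^f-\Delta_e)^2 .
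\end{equation}
Here $\Delta_e^f$ is $\Delta_e$ with $z_f$ replaced by an independent copy $\tilde z_f$.

We can write $\Delta_e=\re\int\phi_e(\hw^{e\to t})\,\nu_e(dt)$, where $\nu_e$ is a complex measure on
$\cV$ of total variation $O(1)$ that depends only on $w_e$ and $z_e$. By \eqref{eq:local2},
$|\Delta_e|\lesssim|\hX|_e^2$, and so $\sum_e\Delta_e^2\lesssim\mu^2|\hX|^2$.

For $e\ne f$, let $u^e=\hw^{e\to t}$ and $u^f=\hw^{f\to w_f\tilde z_f}$, and let $u^{ef}$ have both
replacements. Denote the corresponding values of $\G(\cdot)\bH$ by $\X^e,\X^f,\X^{ef}$. By
\eqref{eq:local2}, $|\X^e|_e\lesssim\mu$ and
$|\X^{ef}|_e\lesssim|\X^f|_e\lesssim|\hX|_e+|\hX|_f\lesssim\mu$. Therefore
\[
|\phi_e(u^{ef})-\phi_e(u^e)|=\big|\tr\big((\X^{ef}-\X^e)^T\A_e(\X^{ef}+\X^e)\big)\big|
\lesssim\mu\,|\X^{ef}-\X^e|_e .
\]
The difference $\X^{ef}-\X^e$ is a bounded scalar multiple of $\G(u^{ef})\A_f\X^e$. Split
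$\X^e=\hX+(\X^e-\hX)$. Applying \eqref{eq:local2} to the first part and \eqref{eq:local1} to the second
gives
\[
|\X^{ef}-\X^e|_e\lesssim|\G(u^f)\A_f\hX|_e+|\X^e-\hX|_f .
\]
The first term does not depend on $t$. By Cauchy--Schwarz with respect to $|\nu_e|$,
\[
(\Delta_e^f-\Delta_e)^2\lesssim\mu^2\,|\G(u^f)\A_f\hX|_e^2+\mu^2\int|\X^e-\hX|_f^2\,|\nu_e|(dt).
\]
Sum the first term over $e$ and use \eqref{eq:local1}; the result is $O(\mu^2|\hX|_f^2)$. Sum the second
over $f$ and use \eqref{eq:local2}; the result is $O(\mu^2|\hX|_e^2)$. Summing over the remaining
indices, we get $\sum_{e\ne f}(\Delta_e^f-\Delta_e)^2\lesssim\mu^2|\hX|^2$. Since
$|\hX|\lesssim|\bL^{-1}\bH|$, the claim follows from \eqref{eq:second}.
\end{proof}

As in \cite[Section 6]{EY}, consider shifts $\hK=\hA^{-1}\mat{C}$. We allow any real $\mat{C}$ with
$\mat{C}\bR\ne0$. Put
\[
\bH_1=\bR^{1/2},\qquad\bH_2=\mat{C}\bR^{1/2},\qquad\hX=\hA^{-1}\bH_1,\qquad\hY=\hA^{-1}\bH_2,
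\]
and rescale $\mat{C}$ so that $|\bL^{-1}\bH_2|=|\bL^{-1}\bH_1|$. By polarization,
$\beta^\circ=J/Q(\bH_2)$, where
\[
J\equiv\tfrac14\big(Q(\bH_1+\bH_2)-Q(\bH_1-\bH_2)\big)-\tr(\hY^T\bH_1).
\]
Define $\hat J$ in the same way with $\hat Q$ in place of $Q$, and set
\begin{equation}\label{eq:betaenergy}
\hat\beta\equiv\frac{\hat J}{\max\{\hat Q(\bH_2),|\hY|^2\}} .
\end{equation}

\begin{theorem}\label{thm:energy}
Suppose that the assumptions of Section \ref{sec:assume} hold. For every $w\in[1,\kappa]^m$, the shift
factor \eqref{eq:betaenergy} satisfies, in the energy norm $\|\cdot\|_{\A,\bR}$,
\[
\Reg(\hat\beta)\lesssim\E\max_e\big(|\hX|_e^2+|\hY|_e^2\big).
\]
In particular, for $\hK=\hA^{-1}$ it reduces the error by at least
\[
\Gamma-O\Big(\E\max_e\tr(\bR\hA^{-1}\A_e\hA^{-1})\Big).
\]
\end{theorem}

\begin{proof}
Let $s=|\bL^{-1}\bH_1|^2$. Since $\bL\preceq\A\preceq\kappa\bL$ and
$\lambda\bL\preceq\hA\preceq\kappa z_+\bL$, we have
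\[
s\lesssim|\hY|^2\le Q(\bH_2)=\|\hK\|^2\lesssim s,\qquad|J|\lesssim s .
\]
The maximum in \eqref{eq:betaenergy} is thus $\gtrsim s$, and it is at least as close to $Q(\bH_2)$ as
$\hat Q(\bH_2)$ is. Consequently
\[
\|\hK\|^2(\hat\beta-\beta^\circ)^2\lesssim s^{-1}\big((\hat J-J)^2+(\hat Q(\bH_2)-Q(\bH_2))^2\big).
\]
Take expectations and apply Proposition \ref{prop:Q} to $\bH_2$ and $\bH_1\pm\bH_2$.
\end{proof}

\section{Optimality of the Rates}\label{sec:lower}

On the diagonal system with $\gamma=1$, Theorem \ref{thm:energy} gives regret $O(1)$. No estimator
does better.

\begin{proposition}\label{prop:lowenergy}
Let $\sigma>0$, $\kappa>z_+/z_0$ and $\gamma=1$ in \eqref{eq:diag}. In the energy norm, every shift factor
$\hat\beta(\hw)$ has $\sup_w\Reg(\hat\beta)\gtrsim1$.
\end{proposition}

\begin{proof}
Let the $w_e$ be independent and uniform on $[1,\kappa]$. Then $\E\var(w_e\mid\hw_e)>0$. This is clear if
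$z_-=0$. Otherwise, the event $z_+<\hw_e<\kappa z_0$ has positive probability, and on it the conditional
law of $z_e$ given $\hw_e$ is equivalent to the noise law.

The weights are conditionally independent given $\hw$. So $Q=\|\hK\|^2=\sum_e(1+w_e)(1+\hw_e)^{-2}$
satisfies $\E\var(Q\mid\hw)\gtrsim n$. Now $1-\beta^\circ=\tr(\hA^{-1})/Q$, where numerator and denominator
are both $\asymp n$. Hence $\var(\beta^\circ\mid\hw)\gtrsim n^{-2}\var(Q\mid\hw)$. By \eqref{eq:reg}, the
regret averaged over $w$ is $\gtrsim n\,\E\var(\beta^\circ\mid\hw)\gtrsim1$.
\end{proof}

The Frobenius norm is harder. In the next theorem, $n$ is the order of the error of $\hA^{-1}$. On the same
systems, the regret in the energy norm with $\bR=\id$ is $O(1)$ by Theorem \ref{thm:energy}.

\begin{theorem}\label{thm:lowfrob}
Let $z_e\sim p^{-1}\mathrm{Ber}(p)$ with $p\le10^{-6}$, and let $\kappa=2$. For infinitely many $n$, there
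is a system $\A(u)=\A_0+\operatorname{diag}(u)$ with $\id\preceq\A_0\preceq3\id$ such that, in the Frobenius
norm with $\hK=\hA^{-1}$,
\[
n^{-12/\log(1/p)}\le\frac1n\inf_{\hat\beta}\sup_{w}\Reg(\hat\beta)\lesssim n^{-1/(16\log(32/p))}.
\]
\end{theorem}

\begin{proof}
For any such system, $\lambda=1/2$ is admissible, $\sqrt n/4\le S\le\sqrt n/2$, and
$\|\partial_e\G\|_F\le1$. The upper bound is Theorem \ref{thm:general} with $\iota=4/\sqrt n$ and $z_+=1/p$.

For the lower bound, let $\ell$ be large, $N=\lfloor p^{-\ell}/4\rfloor$ and $n=N\ell$. Let $\A_0$ consist of
$N$ diagonal blocks $2\id-\frac12\mat{J}$, where $\mat{J}$ is the adjacency matrix of a path on $\ell$
vertices. Given $\hat\beta$, put $\hat T=(1-\hat\beta)\|\hA^{-1}\|_F^2$ and $T=\tr(\hA^{-1}\A^{-1})$. Since
$\|\hA^{-1}\|_F^2\le n$,
\begin{equation}\label{eq:reduce}
\Reg(\hat\beta)\ge n^{-1}\E(\hat T-T)^2 .
\end{equation}

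Consider one block, with weights $v\in\{1,2\}^\ell$, and let $g(v)$ be its expected contribution to $T$. By
the Neumann series, each entry of the inverse of a block with weights $u$ is a sum over walks. A walk
contributes $1/2$ for each step and $(2+u_i)^{-1}$ for each visit to vertex $i$. So $g(v)$ is a sum, over
pairs of walks, of terms
\[
2^{-\text{total length}}\prod_{i=1}^\ell g_i(v_i),\qquad g_i(t)=(2+t)^{-a_i}\,\E(2+tz_1)^{-b_i},
\]
where $a_i,b_i\ge0$ count visits. Let $\pi(v)=\prod_i(3-2v_i)\in\{\pm1\}$, and let $\delta$ be the average
of $\pi g$ over $\{1,2\}^\ell$. In this average, each product above becomes
$\prod_i\frac12(g_i(1)-g_i(2))$, which is nonnegative. The pair of walks that cross the path once, in
opposite directions, has $a_i=b_i=1$. For this pair, Jensen's inequality gives
$g_i(1)-g_i(2)\ge\frac1{12}\E(2+z_1)^{-1}\ge\frac1{36}$. Hence
\[
\delta\ge4^{-(\ell-1)}72^{-\ell}\ge288^{-\ell}.
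\]

Define two priors on $w$. Under each, the blocks are independent and uniform subject to $\pi=+1$ or to
$\pi=-1$, respectively. The two means of $T$ differ by $2N\delta$. Under either prior, $T$ is a sum of $N$
independent terms in $[0,\ell]$. It therefore deviates from its mean by more than $N\delta/2$ with
probability at most $4\ell^2/(N\delta^2)$. This tends to zero as $\ell\to\infty$, because $288^2p<1$.

If every block contains an index with $z_e=0$, the observed weights are independent and uniform under both
priors. So the two laws of $\hw$ have total variation distance at most $Np^\ell\le1/4$. The test that picks
the mean nearest to $\hat T$ must then err with probability at least $3/8$ under one of the priors. Under
that prior, $|\hat T-T|\ge N\delta/2$ with probability at least $1/4$, for large $\ell$. By
\eqref{eq:reduce} and $2\log288<12$,
\[
\frac1n\sup_w\Reg(\hat\beta)\ge\frac{\delta^2}{16\ell^2}\ge\exp(-12\ell)
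\]
for large $\ell$. Finally, $n\ge p^{-\ell}$ for $\ell\ge8$.
\end{proof}

This lower bound is not caused by our use of the stronger oracle $\beta^\circ$. For each $w$, the quantity
$\|\hK\|^2(\beta^\circ-\beta^*)$ is a sum of $N$ independent terms of size $O(\ell)$, with total mean zero,
and $\|\hK\|^2\gtrsim n$. So the errors of the two oracles differ by only $O(\ell)=O(\log n)$.

\section{Grid and Graph Laplacian Systems}\label{sec:laplace}

We now apply the theorems to two families from \cite[Section 12]{EY}. In both,
$\A_e=\mat{a}_e\mat{a}_e^T$, where $\mat{a}_e$ is the signed incidence vector of edge $e$.
\begin{enumerate}
\item[(a)] \emph{Poisson equation}: The unknowns are indexed by $\{1,\dots,N\}^q\subset\mathbb{Z}^q$, so
$n=N^q$, with zero Dirichlet values outside. The edges are the lattice edges that meet this set, $\A_0=0$,
and $z_->0$.
\item[(b)] \emph{Heat steady state}: The graph has $n$ vertices with degrees between $1$ and $d_{\max}$, and
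$\A_0=\gamma\id$ with $\gamma>0$. Here $z_-=0$ is allowed, with $\lambda=\gamma/(\gamma+2d_{\max})$.
\end{enumerate}
In this section constants may also depend on $q$, $\gamma$ and $d_{\max}$. Both remainders are governed by
\[
\eta\equiv\max_{u\in\cU}\max_e\|\G(u)\mat{a}_e\|_2^2 .
\]
In case (b), clearly $\eta\lesssim1$. For case (a) we use a discrete regularity estimate, whose proof is
included in the appendix.

\begin{lemma}\label{lem:dipole}
In case (a), there is a constant $\alpha>0$ such that $\eta\lesssim N^{2-\alpha}$.
\end{lemma}

\begin{theorem}\label{thm:laplace}
Consider case (a) or (b) with $\sigma>0$, $\bR=\id$ and $\hK=\hA^{-1}$. Use \eqref{eq:betageneral} with
$\iota=\eta/\|\bL^{-1}\|_F$ for the Frobenius norm, and \eqref{eq:betaenergy} for the energy norm. There are
constants $\tau,c_0,n_0>0$ such that, for all $n\ge n_0$ and all $w\in[1,\kappa]^m$,
\begin{gather}
\Err(\hA^{-1})-\Err((1-\hat\beta)\hA^{-1})\ge\big(1-O(n^{-\tau})\big)\,\Gamma,\label{eq:lap1}\\
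\frac{\Err(\hA^{-1})-\Err((1-\hat\beta)\hA^{-1})}{\Err(\hA^{-1})}
\ge\frac{\Err(\hA^{-1})}{\E\|\hA^{-1}\|^2}+c_0 .\label{eq:lap2}
\end{gather}
In case (b) with the energy norm, one can take $\tau=1$.
\end{theorem}

\begin{proof}
We have $\|\partial_e\G(u)\|_F=|\G(u)|_e^2=\|\G(u)\mat{a}_e\|_2^2\le\eta$. Also, $\|\A^{-1}\|^2$ is comparable
to $\|\bL^{-1}\|_F^2$ in the Frobenius norm and to $\tr\bL^{-1}$ in the energy norm. In case (a),
$\tr\bL^{-1}\ge\|\bL^{-1}\|_F\ge\|\bL^{-1}\|_2\asymp N^2$. In case (b), $\tr\bL^{-1}\asymp n$ and
$\|\bL^{-1}\|_F\asymp\sqrt n$. So $\iota\le1$ for large $n$, and Theorems \ref{thm:general} and
\ref{thm:energy} bound $\Reg(\hat\beta)/\|\A^{-1}\|^2$ by $O(\iota^\theta)$ and $O(\eta/\tr\bL^{-1})$,
respectively. In every case,
\begin{equation}\label{eq:lapreg}
\Reg(\hat\beta)\lesssim n^{-\tau}\|\A^{-1}\|^2,
\end{equation}
with $\tau=1$ in case (b) for the energy norm.

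It remains to bound $\Gamma$ from below. Let $\hat{\mat{Z}}=\hA-\A$. The resolvent identity shows that the
bias is
\[
\mat{M}\equiv\E\hA^{-1}-\A^{-1}=\A^{-1}\,\E[\hat{\mat{Z}}\hA^{-1}\hat{\mat{Z}}]\,\A^{-1}.
\]
Now $\|\hA\|_2\lesssim1$ and
$\E\hat{\mat{Z}}^2=\sigma^2\sum_ew_e^2\|\mat{a}_e\|_2^2\A_e\succeq\sigma^2\sum_e\A_e$. Thus
$\mat{M}\succeq c_1\A^{-1}(\sum_e\A_e)\A^{-1}$ for a constant $c_1>0$. In case (a) this gives
$\mat{M}\succeq(c_1/\kappa)\A^{-1}$. In case (b) all eigenvalues of $\A$ are $\asymp1$, and it gives
$\mat{M}\succeq0$ and $\tr\mat{M}\gtrsim n$. In both cases and both norms,
$\langle\A^{-1},\mat{M}\rangle\gtrsim\|\A^{-1}\|^2$. Since $\E\|\hA^{-1}\|^2\lesssim\|\A^{-1}\|^2$,
\[
\Gamma=\frac{\big(\Err(\hA^{-1})+\langle\A^{-1},\mat{M}\rangle\big)^2}{\E\|\hA^{-1}\|^2}
\ge\frac{\Err(\hA^{-1})^2}{\E\|\hA^{-1}\|^2}+c_2\|\A^{-1}\|^2
\]
for a constant $c_2>0$. Together with \eqref{eq:transfer}, \eqref{eq:lapreg} and
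$\Err(\hA^{-1})\lesssim\|\A^{-1}\|^2$, this proves \eqref{eq:lap1} and \eqref{eq:lap2}.
\end{proof}

\section{Conclusion}

For elliptic systems with independently perturbed weights, one sample is enough to obtain the error
reduction that \cite{EY} established for an oracle, provided that no single weight is too influential. In the
energy norm the cost is the energy of one element. In the Frobenius norm it can be polynomially larger, for
every estimator.

Several questions remain. Our proofs use a known range for the weights and do not cover unbounded noise such
as the gamma law. We have determined the Frobenius exponent only up to a constant factor, and only at fixed
contrast. Finally, we have not studied the running time of \eqref{eq:betageneral} or tested either estimator
numerically, and the small value of $\theta$ makes Theorem \ref{thm:general} mainly an asymptotic guarantee.

\appendix
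\section{Proofs of Miscellaneous Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sens}]
Let $I$ be the set of indices $e$ for which $\Psi(u^{e\to u_e'})-\Psi(u)>0$. For each $e\in I$, independently
replace $u_e$ by $u_e'$ with probability $t$, and let $g(t)$ be the expected value of $\Psi$ at the resulting
point. Each monomial of $\Psi$ involves at most $d$ variables, so $g$ is a polynomial of degree at most $d$. It
is bounded by $\max_{\cU}|\Psi|$ on $[0,1]$, and $g'(0)$ is the sum of the differences over $I$. Markov's
inequality for polynomials gives $g'(0)\le2d^2\max_{\cU}|\Psi|$. Applying this to $-\Psi$ handles the negative
differences.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
We use the following case of the Ahlfors--Heins theorem \cite{AH}. Let $U\not\equiv-\infty$ be subharmonic and
nonpositive on $\re s>0$, and let $a=\sup U(s)/\re s$. Then $U(r\omega)/r\to a\re\omega$ as $r\to\infty$, for
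almost every unit complex number $\omega$ with $\re\omega>0$.

Let $M(s)=\E[z_1^s\,;\,z_1>0]$. This is an entire function with $M(0)>0$. Put
\[
h(\omega)=\max\{y\re\omega:\ \log z_0\le y\le\log z_+\}.
\]
The functions $\log|z_+^{-s}M(s)|$ and $\log|z_0^{s}M(-s)|$ are subharmonic and nonpositive on $\re s>0$.
Both are $o(s)$ as $s\to+\infty$ along the real axis, because $z_+$ and $z_0$ belong to the support. So both
have $a=0$, and $r^{-1}\log|M(r\omega)|\to h(\omega)$ for almost every $\omega$ on the unit circle. Call
$\omega$ \emph{good} if this limit holds and the ray through $\omega$ contains no zero of $M$. Almost every
direction is good. For good $\omega$ and every $\varepsilon>0$,
\begin{equation}\label{eq:ray}
\inf_{r\ge0}\ |M(r\omega)|\exp\big(-r(h(\omega)-\varepsilon)\big)>0 .
\end{equation}

We use the principal logarithm on $\disc$. For $\xi\in\partial\disc$, the point $\log\xi$ lies outside the
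segment $[0,\log\kappa]$. Hence a nonempty open set of directions, and so some good direction $\omega$,
satisfies
\begin{equation}\label{eq:separate}
\re\big(\omega(x-\log\xi)\big)<-2\varepsilon\qquad(0\le x\le\log\kappa)
\end{equation}
for some $\varepsilon>0$. This inequality persists for nearby $\xi$. By compactness, it holds on all of
$\partial\disc$ with a single $\varepsilon$ and a piecewise constant choice $\omega(\xi)$ that takes finitely
many good values. Define $k(0,\xi)=0$ and, for $z_0\le y\le\kappa z_+$,
\[
k(y,\xi)=\frac1{2\pi\mathrm{i}\,\xi}\int_0^{\infty\cdot\omega(\xi)}
\frac{\exp\big(s(\log y-\log\xi)\big)}{M(s)}\,ds .
\]
The number $\log y$ is the sum of a point of $[0,\log\kappa]$ and a point of $[\log z_0,\log z_+]$. By
\eqref{eq:ray} and \eqref{eq:separate}, the integrand is $O(\exp(-\varepsilon|s|))$, uniformly in $y$ and
$\xi$. Thus $k$ is bounded, and Fubini's theorem gives, for $1\le t\le\kappa$,
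\[
\E k(tz_1,\xi)=\frac1{2\pi\mathrm{i}\,\xi}\int_0^{\infty\cdot\omega(\xi)}\exp\big(s(\log t-\log\xi)\big)\,ds
=\frac1{2\pi\mathrm{i}\,\xi(\log\xi-\log t)} .
\]
The only pole of the last expression in $\disc$ is a simple pole at $\xi=t$, with residue
$1/(2\pi\mathrm{i})$. The residue theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dipole}]
Extend vectors by zero to $\mathbb{Z}^q$, and write $\nabla_fv$ for the difference of $v$ along an edge $f$,
oriented in the increasing direction.

If $q=1$, let $v=\G(u)\mat{a}_e$. The flux $u_f\nabla_fv$ equals a constant $j$ for $f\ne e$, and equals $j+1$
for $f=e$. Since $\sum_f\nabla_fv=0$, we get $|j|\lesssim1/N$. So $\sum_f|\nabla_fv|\lesssim1$ and
$\|v\|_2^2\lesssim N$.

Let $q\ge2$. By duality, it suffices to show that $(\nabla_ev)^2\lesssim N^{2-\alpha}$ whenever
$\A(u)v=\mat{b}$ and $\|\mat{b}\|_2=1$. Let $x_0\in\{1,\dots,N\}^q$ be an endpoint of $e$, and put
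$\rho(x)=\|x-x_0\|_\infty$. For an integer $r\ge1$, let $W(r)$ be the sum of $(\nabla_fv)^2$ over the edges
with an endpoint in $\{\rho<r\}$. Then $(\nabla_ev)^2\le W(1)$, and
$W(r)\lesssim\mat{b}^T\G(u)\mat{b}\lesssim N^2$ for all $r$.

Let $\Omega=\{r\le\rho\le3r\}$. If $\{\rho<2r\}\subset\{1,\dots,N\}^q$, let $\bar v$ be the mean of $v$ on
$\Omega$. Otherwise $v$ vanishes on a fixed fraction of $\Omega$, and we let $\bar v=0$. In both cases, the
discrete Poincar\'e inequality on the annulus $\Omega$ gives
\begin{equation}\label{eq:poincare}
\sum_{x\in\Omega}(v(x)-\bar v)^2\lesssim r^2\big(W(4r)-W(r)\big).
\end{equation}
The function $\psi=\min\{1,(2-\rho/r)_+\}\,(v-\bar v)$ vanishes outside $\{1,\dots,N\}^q$, so
\[
\sum_fu_f\nabla_fv\,\nabla_f\psi=\mat{b}^T\psi .
\]
On the edges counted in $W(r)$, we have $\nabla_f\psi=\nabla_fv$. Every other edge with $\nabla_f\psi\ne0$ lies
in $\Omega$, and by \eqref{eq:poincare} the sum of $(\nabla_f\psi)^2$ over these edges is $O(W(4r)-W(r))$.
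Since $\psi$ is supported in a box of side $4r$, we also have
$\|\psi\|_2\lesssim r\|\nabla\psi\|_2\lesssim rW(4r)^{1/2}$. Hence, for a constant $c_1\ge1$,
\[
W(r)\le c_1\big(W(4r)-W(r)\big)+c_1rW(4r)^{1/2}.
\]
Bounding the last term by $\frac12W(4r)+\frac12c_1^2r^2$ gives
\[
W(r)\le\vartheta W(4r)+c_1r^2,\qquad\vartheta=\frac{c_1+1/2}{c_1+1}\in(\tfrac12,1).
\]
Iterating $j=\lfloor\log_4N\rfloor$ times yields
$W(1)\lesssim\vartheta^jN^2+(16\vartheta)^j\lesssim N^{2-\alpha}$, where $4^{-\alpha}=\vartheta$.
\end{proof}

\end{document}
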